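# On the Generalisation of Soft Margin Classifiers: A Proof by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The soft margin theorem of Shawe-Taylor and Cristianini bounds the error of every linear classifier in terms of a target margin and the norm of its slack variables. We prove it by one induction on the number of examples, followed by Markov's inequality. The only geometry involved is the expansion of a squared distance. The proof needs no second sample, covering number, shattering argument, change of measure or union bound. It implies the theorem with its original constants, saves a logarithmic factor and allows distributions with atoms. A variant of the argument, combined with Sauer's lemma, gives the corresponding bounds for non-linear classes and for regression.

**Keywords**

Soft margin, generalisation, slack variables, perceptron, fat-shattering dimension, pac learning

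## I. Introduction

A classifier may have a large margin on most of its training set and a small or negative margin on the rest. Shawe-Taylor and Cristianini [16] showed that such a classifier still generalises well if the shortfalls are small in norm. Their main result, [16, Theorem V.2], holds for all linear classifiers and all target margins simultaneously.

Their proof restores a hard margin by enlarging the input space, following Freund and Schapire [3] and Klasner and Simon [7]. It then applies the hard margin theorem of [15] at each point of a grid of embedding parameters. That theorem in turn rests on a double sample argument and on the covering number bound of Alon *et al.* [2].

Several other routes to bounds of this kind are now known. Zhang [18] derives the covering numbers from on-line mistake bounds. Srebro *et al.* [17] use local Rademacher complexities. Grønlund *et al.* [4] and Larsen and Schalburg [9] use random projection and rounding, and the latter obtain the optimal rate. A shorter route is the PAC-Bayesian one of Langford and Shawe-Taylor [8] and McAllester [11]. It combines a moment bound for a single classifier with a change of measure, a Gaussian perturbation of the weights, and an estimate of the perturbation's effect on the margins.

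The closest work to ours is the elementary proof by Høgsgaard [6] of a bound for voting classifiers with no margin errors. He draws a second sample of carefully chosen size and requires all of it to be misclassified. Exchangeability reduces the problem to counting subsets of the pooled sample, which he does with a Rademacher estimate and Sauer's lemma. Hanneke and Kontorovich [5] use a similar reduction for the hard margin Support Vector Machine. To reach the soft margin theorem in this way one would also have to accommodate margin errors and make the bound uniform in the target margin.

We share with [6] and [5] the idea of measuring the error by a fresh example that is required to be misclassified. We apply it to one example at a time, inside a potential function. This removes the pooled sample, the counting problem and both tools used to solve it. The same potential accounts for margin errors and for all target margins. Its geometric step is the classical progress inequality for the relaxation method and the perceptron [1], [12]. Removing examples one by one from under a supremum is familiar from the contraction principle [10]. Our contribution is the potential and its induction. The rate obtained in the linear case is already known [4], [9].

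Section II states the bounds and Section III fixes notation. Sections IV and V contain the whole proof of the main theorem and quote no result from learning theory. Sections VI and VII, which that proof does not need, treat non-linear classes and regression.

## II. Summary of Results

Logarithms are to base 2 throughout. Suppose that the inputs have norm at most $R$, and let $\xi$ be the vector of slack variables at target margin $\gamma$ on $m$ training examples. With probability at least $1-\delta$, every unit weight vector $\mathbf u$ and every $\gamma>0$ satisfy (see Theorem V.1)

$$\mathrm{er}(\mathbf u)\le\frac2m\left(\frac{36R^2\log m+4\|\xi\|_2^2}{\gamma^2}+\log\frac2\delta\right).$$

The main theorem of [16] follows by comparing the two expressions (see Theorem V.2).

For an arbitrary class of real-valued functions we obtain (see Theorem VI.5)

$$\mathrm{er}(f)\le\frac2m\left(\mathrm{fat}(\gamma/4)\log(m+1)+\frac{4\|\xi\|_2^2}{\gamma^2}+\log\frac m\delta\right).$$

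In both bounds $4\|\xi\|_2^2/\gamma^2$ may be replaced by $2\|\xi\|_1/\gamma$. The second also holds for regression if its first term is doubled (see Theorem VII.1).

## III. Background Results

The training set $S=((x_1,y_1),\dots,(x_m,y_m))$ consists of $m\ge1$ independent draws from a distribution $P$ on $X\times\{-1,1\}$, and $0<\delta<1$. For $f:X\to\mathbb R$ put

$$\mathrm{er}(f)=P\{(x,y):yf(x)\le0\}.$$

This bounds the misclassification probability of $\mathrm{sign}(f)$ however ties are resolved. We write $[E]$ for the indicator of $E$. In the linear case $X$ is a real inner product space, and a vector $\mathbf u$ stands for the function $\langle\mathbf u,\cdot\rangle$. For the sake of measurability only, we take this space to be separable and $P$ to be Borel.

**Definition III.1:** The *slack variables* of $f$ at target margin $\gamma>0$ are $\xi_i=\max\{0,\gamma-y_if(x_i)\}$. We write

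$$D=\|\xi\|_2,\qquad D'=\|\xi\|_1,\qquad s=|\{i:\xi_i\ge\gamma/2\}|.$$

Each index counted by $s$ contributes at least $\gamma^2/4$ to $D^2$ and at least $\gamma/2$ to $D'$. Hence

$$s\le4D^2/\gamma^2\qquad\text{and}\qquad s\le2D'/\gamma.\tag{1}$$

We need one numerical inequality. If $0\le p\le1$ and exactly $s$ of the numbers $c_1,\dots,c_m\in\{0,1\}$ are zero, then

$$\prod_{i=1}^m(1+c_i+p)\ \ge\ 2^{-s}(2+p)^m\ \ge\ 2^{\,m-s+mp/2}.\tag{2}$$

The first step uses $1+p\ge(2+p)/2$. The second uses $1+t\ge2^t$ for $t=p/2\in[0,1]$.

## IV. Constructing the Potential

Let $Z_1,Z_2,\dots$ be independent, identically distributed vectors of norm at most 1, and fix $0<\lambda\le1$.

**Definition IV.1:** For vectors $w,v$ and $n\ge0$, put $p(w)=\Pr\{\langle w,Z_1\rangle<1\}$ and

$$G_n(w)=\prod_{i=1}^n\Big(1+[\langle w,Z_i\rangle>3]+p(w)\Big),\qquad M_n(v)=\sup_w\ \lambda^{\|w-v\|^2}G_n(w).$$

For fixed $w$ each factor has mean at most 2. On the other hand, (2) shows that $G_n(w)$ is far above $2^n$ when $p(w)$ is large and yet most observed margins exceed 3. So we want to show that the supremum grows hardly faster than $2^n$. Only $v=0$ will be used, but the induction needs a free centre $v$.

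The indicators use strict inequalities, so all suprema in this section are lower semicontinuous functions of the examples and hence measurable.

**Lemma IV.2:** For every $n\ge0$ and every vector $v$,

$$\mathbb E\,M_n(v)\le(2+\lambda)^n.$$

*Proof:* We have $M_0(v)=1$. Suppose the claim holds for $n$ and all centres. Fix $v$, write $g(w)=\lambda^{\|w-v\|^2}G_n(w)$, and put

$$U(z)=\sup_w\,g(w)[\langle w,z\rangle>3],\qquad L(z)=\sup_w\,g(w)[\langle w,z\rangle<1].$$

Let $Z=Z_{n+1}$, and let $\mathbb E_Z$ average over $Z$ alone. For every $w$ we have $g(w)p(w)=\mathbb E_Z\,g(w)[\langle w,Z\rangle<1]\le\mathbb E_ZL(Z)$. Splitting the last factor of $G_{n+1}$ into its three terms therefore gives

$$\mathbb E\,M_{n+1}(v)\le\mathbb E\,M_n(v)+\mathbb E\big(U(Z)+L(Z)\big).\tag{3}$$

Fix $z$ with $\|z\|\le1$. Both $U(z)$ and $L(z)$ are at most $M_n(v)$. One of them gains a factor $\lambda$ if we move the centre. If $\langle v,z\rangle\le2$, then every $w$ with $\langle w,z\rangle>3$ satisfies

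$$\|w-(v+z)\|^2=\|w-v\|^2-2\langle w-v,z\rangle+\|z\|^2\le\|w-v\|^2-1,$$

so $U(z)\le\lambda M_n(v+z)$. If $\langle v,z\rangle>2$, the same calculation with $-z$ applies to every $w$ with $\langle w,z\rangle<1$, so $L(z)\le\lambda M_n(v-z)$.

In either case the induction hypothesis gives $\mathbb E(U(z)+L(z))\le(1+\lambda)(2+\lambda)^n$. Since $Z$ is independent of $Z_1,\dots,Z_n$, the right side of (3) is at most $(2+\lambda)^{n+1}$. ∎

## V. Soft Margins for Linear Function Classes

The supremum in the potential ranges over weight vectors of every length. One application of Markov's inequality therefore covers every target margin.

**Theorem V.1:** Let $R>0$ and suppose that $\|x\|\le R$ almost surely. With probability at least $1-\delta$, every unit vector $\mathbf u$ and every $\gamma>0$ satisfy

$$\mathrm{er}(\mathbf u)\le\frac2m\left(\frac{36R^2}{\gamma^2}\log m+s+\log\frac2\delta\right).$$

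*Proof:* Take $Z_i=y_ix_i/R$ and $\lambda=1/m$. Lemma IV.2 gives $\mathbb E\,M_m(0)\le2^m\sqrt e<2^{m+1}$. So with probability at least $1-\delta$ we have $M_m(0)\le2^{m+1}/\delta$.

Given $\mathbf u$ and $\gamma$, put $w=6R\mathbf u/\gamma$. Then $\langle w,Z_i\rangle\le3$ exactly when $\xi_i\ge\gamma/2$, and $p(w)\ge\mathrm{er}(\mathbf u)$. By (2),

$$m^{-36R^2/\gamma^2}\;2^{\,m-s+m\,\mathrm{er}(\mathbf u)/2}\le M_m(0)\le2^{m+1}/\delta.$$

Taking logarithms completes the proof. ∎

It remains to compare this with the bound of [16].

**Theorem V.2** ([16, Theorem V.2]): Let $R>0$ and suppose that $\|x\|\le R$ almost surely. With probability at least $1-\delta$, every unit vector $\mathbf u$ and every $\gamma>0$ for which

$$d=\left\lfloor\frac{65\big((R+D)^2+0.5RD\big)}{\gamma^2}\right\rfloor\le em$$

satisfy

$$\mathrm{er}(\mathbf u)\le\frac2m\left(d\log\frac{8em}{d}\,\log(32m)+\log\frac{4m(28+\log m)}{\delta}\right).$$

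*Proof:* Since $\gamma\le R+\xi_1\le R+D$, we have $d\ge64(R+D)^2/\gamma^2$. By (1), the first two terms in the bracket of Theorem V.1 sum to at most $d\log(32m)$. Finally, $\log(8em/d)\ge3$ and $2\le4m(28+\log m)$. ∎

The statement in [16] has a misprinted $k$ for $d$ in the first logarithm. It also assumes that some slack variable vanishes, that $m\ge2/\epsilon$ where $\epsilon$ is the bound, and that misclassified training points carry no discrete probability. None of these assumptions was needed here.

## VI. Non-linear Function Spaces

### A. Further background results

A general class has no distance with which to build the potential. We keep the product in (2), split all its factors at once, and count the terms that can occur. The count is the one Høgsgaard [6] uses for voting classifiers. In this section and the next we make the customary assumption that the events considered are measurable.

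**Definition VI.1:** A class $\mathcal F$ of real-valued functions *$\gamma$-shatters* a finite set $T\subseteq X$ if there are levels $r_x$, $x\in T$, with the following property. For every choice of signs $b_x$, some $f\in\mathcal F$ has $b_x(f(x)-r_x)\ge\gamma$ for all $x\in T$. The supremum of the sizes of such sets is $\mathrm{fat}(\gamma)$, a non-increasing function of $\gamma$.

A family of sets *shatters* $J$ if every subset of $J$ is the intersection of $J$ with a member of the family. Put $\Phi_k(m)=\sum_{j=0}^k\binom mj\le(m+1)^k$. We include Sauer's lemma with its standard proof, in Pajor's form [13].

**Lemma VI.2** ([14]): A family of subsets of a set of size at most $m$ that shatters no set of size $k+1$ has at most $\Phi_k(m)$ members.

*Proof:* We show by induction that a family shatters at least as many sets as it has members. This is clear if it has at most one member. Otherwise split it into two non-empty parts according to membership of some element $i$. Neither part shatters a set containing $i$. The whole family shatters every set shattered by either part, and it also shatters $J\cup\{i\}$ whenever both parts shatter $J$. This completes the induction, and there are at most $\Phi_k(m)$ sets of size at most $k$. ∎

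### B. Expanding the product

Write $z_i=(x_i,y_i)$. Consider pairs $(B,C)$ of disjoint sets of examples, where $B$ will hold the errors of a function and $C$ the examples on which its margin is large. Such a pair *cuts* $A\subseteq I$ from a sequence $(z_i)_{i\in I}$ if $z_i\in B$ for all $i\in A$ and $z_i\in C$ for all $i\in I\setminus A$.

**Lemma VI.3:** Suppose that a family of pairs cuts at most $N$ sets from any sequence of at most $m$ examples. With probability at least $1-\delta$, every pair in the family satisfies

$$P(B)\le\frac2m\left(|\{i:z_i\notin C\}|+\log\frac N\delta\right).$$

*Proof:* For each pair,

$$\prod_{i=1}^m\big(1+[z_i\in C]+P(B)\big)=\sum_{A\subseteq I\subseteq\{1,\dots,m\}}P(B)^{|A|}\prod_{i\in I\setminus A}[z_i\in C].$$

The term indexed by $(A,I)$ is the indicator that this pair cuts $A$ from $(z_i)_{i\in I}$, averaged over the examples $(z_i)_{i\in A}$. It is at most the same average of $[E_{A,I}]$, where $E_{A,I}$ is the event that some pair in the family does so. All the products are therefore bounded by a single random variable, whose mean is

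$$\sum_I\mathbb E\sum_{A\subseteq I}[E_{A,I}]\le2^mN.$$

With probability at least $1-\delta$ they are all at most $2^mN/\delta$. Now apply (2). ∎

**Lemma VI.4:** Fix an integer $k\ge0$, and fix inputs $x_i$, signs $\sigma_i$ and reals $t_i$ for $i\in I$, where $|I|\le m$. There are at most $\Phi_k(m)$ sets $A\subseteq I$ for which some $f\in\mathcal F$ and some $\gamma>0$ with $\mathrm{fat}(\gamma/4)\le k$ satisfy

$$\sigma_if(x_i)\le t_i\quad(i\in A),\qquad\sigma_if(x_i)\ge t_i+\gamma/2\quad(i\in I\setminus A).$$

*Proof:* Suppose that these sets shatter $J$. Choose a witnessing function and margin for each subset of $J$, and let $\gamma$ be the least of these finitely many margins. Put $r_j=\sigma_j(t_j+\gamma/4)$. The chosen functions realise every sign pattern of $(f(x_j)-r_j)_{j\in J}$, with all magnitudes at least $\gamma/4$.

The inputs indexed by $J$ are distinct, because $x_i=x_j$ and $r_i\ge r_j$ would exclude the pattern $f(x_i)>r_i$, $f(x_j)<r_j$. Hence $|J|\le\mathrm{fat}(\gamma/4)\le k$, and Lemma VI.2 applies. ∎

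**Theorem VI.5:** With probability at least $1-\delta$, every $f\in\mathcal F$ and every $\gamma>0$ satisfy

$$\mathrm{er}(f)\le\frac2m\left(\log\Phi_k(m)+s+\log\frac m\delta\right),\qquad\text{where }k=\mathrm{fat}(\gamma/4).$$

*Proof:* The bound is trivial for $k\ge m$, since then $\Phi_k(m)=2^m$. For each $k=0,\dots,m-1$, consider the pairs

$$B=\{yf(x)\le0\},\qquad C=\{yf(x)>\gamma/2\},$$

with $f\in\mathcal F$ and $\mathrm{fat}(\gamma/4)\le k$. Lemma VI.4 with $\sigma_i=y_i$ and $t_i=0$ allows $N=\Phi_k(m)$. Apply Lemma VI.3 to each of these $m$ families with $\delta/m$ in place of $\delta$. ∎

### C. The 2-norm and 1-norm bounds

**Corollary VI.6** ([16, Theorems VII.11 and VII.14]): Let $\mathcal F$ have range $[-a,a]$ and fix $\kappa>0$. Write $d_1=\mathrm{fat}(\gamma^-/16)$ for the left limit of $\mathrm{fat}$ at $\gamma/16$, and put

$$c=\max\{a,D+\kappa\},\qquad d=\left\lceil d_1+\frac{256(D+\kappa)^2}{\gamma^2}\right\rceil,\qquad d_2=\left\lfloor\frac{2(D'+\kappa)}\gamma\right\rfloor.$$

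With probability at least $1-\delta$, for all $f\in\mathcal F$ and $0<\gamma\le a$, the error $\mathrm{er}(f)$ is at most each of

$$\frac2m\left(d\log\frac{256mc^2}{\gamma^2}\log\frac{16emc}\gamma+\log\frac{16m^{1.5}a}{\delta\kappa}\right),\tag{4}$$

$$\frac2m\left(d_1\log\frac{256ma^2}{\gamma^2}\log\frac{16ema}\gamma+d_2\log(2em)+\log\frac{8m^2a}{\delta\kappa}\right).\tag{5}$$

*Proof:* Let $k=\mathrm{fat}(\gamma/4)\le d_1$. By (1) we have $d\ge\max\{1,k+s\}$. Also $c/\gamma\ge\max\{1,\kappa/a\}$. The first term in the bracket of (4) is thus at least $2(k+s)\log(16em)+\log(\kappa/a)$, and the whole bracket is at least

$$2k\log(m+1)+s+\log(m/\delta).\tag{6}$$

Similarly, (1) gives $d_2\ge s+\lfloor2\kappa/a\rfloor\ge s+\log(\kappa/a)$. So the bracket of (5) is at least $k\log(m+1)+s+\log(m/\delta)$. Both claims now follow from Theorem VI.5. ∎

The hypotheses in [16] that $\mathcal F$ is sturdy and that misclassified training points carry no discrete probability were not used.

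## VII. Regression

Now let $P$ be a distribution on $X\times\mathbb R$ and fix an accuracy $\theta>0$. The slack variables become

$$\xi_i=\max\{0,|f(x_i)-y_i|-(\theta-\gamma)\}.$$

Define $D$, $D'$ and $s$ from them as before, so that (1) still holds.

**Theorem VII.1:** With probability at least $1-\delta$, every $f\in\mathcal F$ and every $0<\gamma\le\theta$ satisfy

$$P\{|f(x)-y|\ge\theta\}\le\frac2m\left(2\log\Phi_k(m)+s+\log\frac m\delta\right),\qquad\text{where }k=\mathrm{fat}(\gamma/4).$$

*Proof:* Repeat the proof of Theorem VI.5 with

$$B=\{|f(x)-y|\ge\theta\},\qquad C=\{|f(x)-y|<\theta-\gamma/2\}.$$

A set $A$ cut by such a pair is the union of the two sets $A_\sigma=\{i\in A:\sigma(f(x_i)-y_i)\le-\theta\}$, $\sigma=\pm1$. Every $i\in I\setminus A_\sigma$ has $\sigma(f(x_i)-y_i)\ge-\theta+\gamma/2$. Lemma VI.4 with $\sigma_i=\sigma$ and $t_i=\sigma y_i-\theta$ leaves at most $\Phi_k(m)$ possibilities for each $A_\sigma$. We may therefore take $N=\Phi_k(m)^2$. ∎

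If $\mathcal F$ has range $[-a,a]$ and $\gamma\le a$, then (6) shows that this bound is at most (4). This recovers [16, Theorem VIII.2] for $\gamma\le a$, which is the range of the classification theorem from which it is deduced there.

## VIII. Conclusions

The soft margin theorem for linear classifiers follows from the single inequality $\mathbb E\,M_n(v)\le(2+\lambda)^n$. Each part of the potential replaces a stage of the original proof. The term $p(w)$ replaces the double sample. The constant 1 in each factor lets a margin error cost only a factor of two, which replaces the enlarged input space. The weight $\lambda^{\|w-v\|^2}$ replaces both the covering numbers and the union bound over scales.

For general classes the same product reduces the problem to Sauer's lemma, and the resulting bounds have one logarithmic factor where those of [16] have two. We have chosen constants for brevity. In particular, we do not obtain the sharp dependence on the fraction of margin errors that is proved for halfspaces in [9].
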